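# The Price of an Unknown Structure in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that faces $T$ bandit tasks, each with $K$ arms and $n$ rounds, whose mean vectors are picked by an adversary from an arbitrary set $\Theta$, the structure. The learner knows nothing about $\Theta$. It competes with the best policy in hindsight, and hence with every structured bandit algorithm that is given $\Theta$. We show that a single learner has total excess regret $\tilde O(\mathrm{poly}(M,K,n)\,T^{2/3})$ for all structures at once, where $M$ is a covering number that never exceeds $|\Theta|$. No separation, rank or identifiability condition is needed, and tasks may be much shorter than the number of arms. We then prove that no bound polynomial in $K$ can have an exponent below $2/3$, although $\sqrt T$ is achievable when a finite $\Theta$ is known. For independent tasks, our upper and lower bounds are both $K^{1/3}T^{2/3}$, up to logarithms and polynomial factors in $M$ and $n$.

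## 1 Introduction

In a multi-armed bandit, a learner repeatedly picks one of $K$ arms and collects a random reward. Its regret is the reward lost relative to the best arm. If the vector of means lies in a set $\Theta$, called the *structure*, then a pull of one arm says something about the others and the regret can be much smaller. A standard example is a recommender whose users fall into a few types.

Much is known when $\Theta$ is given. Graves and Lai (1997) identified the optimal asymptotic regret. Algorithms that attain it, exactly or up to a constant, were designed by Combes et al. (2017), Degenne et al. (2020), Jun and Zhang (2020), and Wagenmaker and Foster (2023). Lattimore and Munos (2014) and Tirinzoni et al. (2020) proved finite-time bounds for confidence-based strategies, and the latter ask for algorithms that are optimal in finite time for general structures. Two obstacles stand in the way. First, at a fixed horizon no policy is best for all models, so the optimal policy depends on which models actually occur. Second, in the motivating applications nobody supplies $\Theta$. Both suggest the same formulation: the learner meets a sequence of tasks, is not told the structure, and must do as well as the best policy for those tasks.

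Earlier work covers restricted versions of this problem. Azar et al. (2013) learn a finite structure from i.i.d. tasks. They need linearly independent models and three pulls of every arm in every task, and their benchmark is one optimistic algorithm. Kveton et al. (2021) and Simchowitz et al. (2021) learn a prior for a fixed Bayesian algorithm. Khodak et al. (2023) allow arbitrary task sequences, but compete with tuned versions of mirror descent. Closest to us, Kwon et al. (2022) compete with the optimal policy for i.i.d. tasks from $M$ models, using $\mathrm{poly}(K)+\mathrm{poly}(M,n)^{\min(M,n)}$ tasks.

We determine how the cost of an unknown structure grows with the number of tasks. **1)** We give a phased procedure that pins down the value of every policy, with an error that is linear in the error of its measurements. For i.i.d. tasks it yields excess regret of order $K^{1/3}T^{2/3}$. **2)** Our main result removes all stochastic assumptions on the tasks. One learner achieves $T^{2/3}$ against an adaptive adversary for every structure, finite or not, with a factor polynomial in $K$, $n$ and a covering number. **3)** We prove a $K^{1/3}T^{2/3}$ lower bound, so the exponent is optimal in both settings. **4)** On the same instances, we show that strategies that only play potentially optimal policies suffer linear regret for $K^{\Omega(n)}$ tasks.

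## 2 Preliminaries

A *model* is a vector $\theta\in[0,1]^K$, in which arm $a$ gives Bernoulli rewards of mean $\theta_a$. A *structure* is any set $\Theta\subseteq[0,1]^K$. A *policy* $\pi$ chooses $n\ge2$ arms in sequence, each as a function of the earlier rewards. Its expected total reward is $V^\pi(\theta)$ and its regret is $R_n^\pi(\theta)=n\max_a\theta_a-V^\pi(\theta)$.

In task $t=1,\dots,T$, the environment picks $\theta_t\in\Theta$, possibly depending on everything that happened in earlier tasks. At the same time, the learner draws a deterministic policy $\pi_t$. It runs $\pi_t$ on $\theta_t$ and sees the $n$ rewards. The learner knows only $K$, $n$ and $T$. Its *transfer regret* is

$$
\mathcal R_T:=\sup_\pi\ \mathbb E\sum_{t=1}^T\big(R_n^{\pi_t}(\theta_t)-R_n^{\pi}(\theta_t)\big).
$$

The supremum is unchanged if it includes randomized policies. So if any algorithm that is given $\Theta$ guarantees $R_n^\pi(\theta)\le B(\theta)$ on $\Theta$, the learner's total regret is at most $\mathbb E\sum_tB(\theta_t)+\mathcal R_T$, with leading constant one. Other rewards in $[0,1]$ are handled by replacing a reward $X$ with a Bernoulli$(X)$ draw. This preserves all guarantees stated in terms of the means, such as those of Tirinzoni et al. (2020).

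Let $N(\Theta,\rho)$ be the smallest number of sup-norm balls of radius $\rho$, centered in $[0,1]^K$, that cover $\Theta$. The *effective size* of $\Theta$ is

$$
M_T(\Theta):=\min_{k=0,1,\dots}\ (K+1)^k\,N(\Theta,\rho_k/2),\qquad \rho_k:=\frac{T^{-1/(k+1)}}{2n}.
$$

Taking $k=0$ gives $M_T(\Theta)\le|\Theta|$. A *prior* $G$ is a distribution on $[0,1]^K$, and $G(f)$ is the mean of $f$ under $G$. We say that $G$ has at most $M$ atoms if it is supported on at most $M$ points. The notation $\tilde O$ hides absolute constants and powers of $\log(nT)$.

**Linear bandit baselines.** An adversarial linear bandit with $N$ actions in dimension $d$ and losses in $[-1,1]$ has pseudo-regret $O(\sqrt{dT\log N})$ (Bubeck et al., 2012). If $\Theta$ is finite and known, we can apply this to a net of the vectors $(V^\pi(\theta))_{\theta\in\Theta}$ and obtain

$$
\mathcal R_T=\tilde O\big(n|\Theta|\sqrt T\big).\tag{1}
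$$

If $\Theta$ is unknown, we can still use the fact that $V^\pi$ is a polynomial of degree at most $n$. This gives $\tilde O\big(n\binom{K+n}{n}\sqrt T\big)$, which is vacuous for exponentially many tasks.

## 3 Structure Certification by Descent

A *test* of depth $h$ is a complete binary tree of depth $h$, with arms at the internal nodes and numbers in $[-1,1]$ at the leaves. To run it, we pull the arm at the current node, follow the branch given by the reward, and output the final leaf. We use the same symbol for a test $q$ and for its mean output $q(\theta)$.

Let $\mathcal Q_h$ be the set of tests of depth $h$. A test with root arm $a$ and children $q_0,q_1$ satisfies

$$
q=\theta_aq_1+(1-\theta_a)q_0.
$$

Padding gives $\mathcal Q_h\subseteq\mathcal Q_{h+1}$. Running two tests in turn and multiplying their outputs gives $\mathcal Q_j\cdot\mathcal Q_h\subseteq\mathcal Q_{j+h}$. Since $V^\pi/n\in\mathcal Q_n$ for deterministic $\pi$, the relevant distance between priors is

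$$
\|G-G'\|:=\sup_{q\in\mathcal Q_n}|G(q)-G'(q)|.
$$

Our procedure makes statistical queries (Kearns, 1998): it names a test $f\in\mathcal Q_n$ and receives a number $\hat f$. Repeated queries are answered from memory. Given a tolerance $\eta$, a prior $G$ is *consistent* if $|\hat f-G(f)|\le\eta$ for all queries made so far.

For a formal combination $f=\sum_iv_if_i$ of tests, define its *weight* $w(f)=\sum_i|v_i|$ and its estimated square $\widehat{\mathrm{sq}}(f)=\sum_{i,j}v_iv_j\widehat{f_if_j}$. Every consistent $G$ satisfies

$$
|\widehat{\mathrm{sq}}(f)-G(f^2)|\le\eta\,w(f)^2.\tag{2}
$$

Let $m=\lfloor n/2\rfloor$. For each $h\le m$, the procedure keeps a list $b_h$ of tests in $\mathcal Q_h$, called a *basis*. Let $D$ be the current length of the longest basis. Call a vector *short* if its Euclidean norm is at most one. The procedure has three ingredients.

**Certificates.** For $1\le h\le m$ and an arm $a$, let $\Phi_{h,a}\subseteq\mathcal Q_h$ list the entries of $\theta_ab_{h-1}$, $(1-\theta_a)b_{h-1}$ and $b_h$. A *residual* at level $h$ is a combination

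$$
r=\theta_a\langle c_1,b_{h-1}\rangle+(1-\theta_a)\langle c_0,b_{h-1}\rangle-\langle c,b_h\rangle
$$

with $a$ any arm and $c,c_0,c_1$ short. Its weight is at most $3\sqrt D$. It is *small* if $\widehat{\mathrm{sq}}(r)\le80D\eta$. Define

$$
W_h(\theta):=\sup\{|r(\theta)|:r\text{ is small at level }h\},\qquad U_h:=W_1+\dots+W_h,\qquad U_0:=0.
$$

A test $q\in\mathcal Q_h$ is *certified* if some short $c$ satisfies $|q-\langle c,b_h\rangle|\le U_h$ on all of $[0,1]^K$. Checking this requires no further queries.

**Examining a test.** To *examine* $q\in\mathcal Q_h$ with $h\ge1$, we query $q^2$ and $q\beta$ for all $\beta\in b_h$. If some short $c$ satisfies

$$
\widehat{\mathrm{sq}}\big(q-\langle c,b_h\rangle\big)\le2\eta(1+\|c\|_1)^2,\tag{3}
$$

we set $e_q=q-\langle c,b_h\rangle$. Otherwise, we append $q$ to $b_h$ and start a new phase. A test of depth zero is a constant, and we take $c=q$ and $e_q=0$.

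**Closing queries.** Let $\Psi_h\subseteq\mathcal Q_h$ consist of the products $\beta\phi$ with $\beta\in b_j$ and $\phi\in\Phi_{h-j,a}$, over all $0\le j<h$ and all arms $a$. Let $(h_1,h_2,h_3)=(m,m,n-2m)$. The *closing queries* are the products $f_1f_2f_3$ with $f_i\in b_{h_i}\cup\Psi_{h_i}$ in which at most one factor is taken from a set $\Psi$.

> **Algorithm 1: Structure Certification by Descent (SCD)**
>
> **Require:** tolerance $\eta\in(0,1/4]$.
>
> **Initialization:** $b_h\leftarrow(1)$ for $h=0,\dots,m$.
>
> **In each phase:**
> 1. Query all products of two entries of $\Phi_{h,a}$, for all $1\le h\le m$ and all $a$.
> 2. If every test of depth at most $m$ is certified, make the closing queries and **stop**.
> 3. Take an uncertified test $q$, of depth $h$, and examine it.
> 4. Choose $\theta^\circ\in[0,1]^K$ with $|e_q(\theta^\circ)|>U_h(\theta^\circ)$.
> 5. Examine both children of $q$, and replace $q$ by a child $q_x$ maximizing $|e_{q_x}(\theta^\circ)|$. If it has depth zero, **abort**. Otherwise, repeat this step.

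The point $\theta^\circ$ exists because $q$ is not certified. It is a hypothetical model that only guides the descent.

### 3.1 Examples

First take $n=2$, where the difficulty is to find the $K^2$ moments $G(\theta_a\theta_{a'})$. Suppose that $\theta_a=s_a+e_a$, where $s_a$ combines a few basis arms and $G(e_a^2)$ is of order $\eta$. Then

$$
G(\theta_a\theta_{a'})=G(s_as_{a'}+e_as_{a'}+s_ae_{a'})+G(e_ae_{a'}).
$$

The first term only involves pairs that contain a basis arm, and the second is of order $\eta$. So the number of queries is linear in $K$, and the error is of order $\eta$ rather than $\sqrt\eta$.

For large $n$, substituting $s_a$ for $\theta_a$ in a product of $n$ factors creates exponentially large coefficients. SCD instead keeps a basis of actual tests at every depth, so coefficients stay short and errors add up across depths. The remaining problem is to find a missing basis element among exponentially many trees. The descent finds one by following a single branch.

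### 3.2 Regret Analysis

The next theorem is our main tool. It is deterministic and holds however the answers are produced, which is essential in Section 4.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $M\ge1$, with*

$$
Q=Cn^2KM^4\log_2^4(1/\eta),\qquad\Lambda=Cn^3M^6\log_2^2(1/\eta).
$$

*(i) Suppose that a prior with at most $M$ atoms is consistent with the first $\lceil Q\rceil$ answers, or with all answers if there are fewer. Then SCD stops, without aborting, after fewer than $Q$ queries.*

*(ii) If SCD stops, any two consistent priors with at most $M$ atoms satisfy $\|G-G'\|\le\Lambda\eta$.*

Rounding an infinite structure to a cover is not enough, because the rounding error would be multiplied by $\Lambda$. We use a higher-order quadrature instead.

**Lemma 1.** *Let $\Theta'$ be the intersection of $[0,1]^K$ with a union of $N$ balls of radius $\rho_k$ centered in $[0,1]^K$, and let $M=N(K+1)^k$.*

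*(i) There is a space $\mathcal P$ of functions on $\Theta'$, of dimension at most $M$, that approximates every $q\in\mathcal Q_n$ uniformly within $2/T$.*

*(ii) For every prior $G$ on $\Theta'$, there is a prior $G^\circ$ with at most $M$ atoms such that $\|G-G^\circ\|\le4/T$.*

For i.i.d. tasks, the learner runs SCD with $\eta=(K/T)^{1/3}$. It answers each query by averaging the output of the test over $\lceil8\eta^{-2}\log(2T^2)\rceil$ fresh tasks. When SCD stops, it takes a consistent prior with the fewest atoms and plays an optimal policy for that prior from then on. In any other case it plays arbitrarily.

**Theorem 2.** *For every structure $\Theta$, if the tasks are drawn i.i.d. from a prior on $\Theta$, this learner satisfies*

$$
\mathcal R_T=\tilde O\big(n^4M_T(\Theta)^6\,K^{1/3}T^{2/3}\big).
$$

The proofs are in Appendix B.

### 3.3 Discussion

SCD never estimates the models, which need not be identifiable from short tasks. It learns the function $U_m$, whose mean square is small under every consistent prior with few atoms. The sublevel sets of $U_m$ therefore act as confidence sets for the structure itself.

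Several ingredients come from earlier work. Walking along a counterexample to find a new basis element goes back to automata learning (Angluin, 1987; Beimel et al., 2000). Here the counterexamples are generated internally. Certifying a linear relation through its square is the idea behind flat extensions of moment matrices (Curto and Fialkow, 1996). We also use a determinant potential (Abbasi-Yadkori et al., 2011) and barycentric spanners (Awerbuch and Kleinberg, 2004). Kwon et al. (2022) use a core set of arms, which corresponds to $b_1$. Liu and Moitra (2025) use spanners at every depth to learn low-rank sequence models, but they can condition on any history, which is not possible here.

## 4 Arbitrary Task Sequences

We now state the main result.

**Theorem 3.** *For all $K$, $n$ and $T$, there is a learner such that, for every structure $\Theta$ and every adaptive environment that picks its tasks in $\Theta$,*

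$$
\mathcal R_T=\tilde O\big(n^5M_T(\Theta)^{16}\,K^{2/3}T^{2/3}\big).
$$

The learner of Theorem 2 cannot be used here, since the adversary may change the tasks in the middle of a descent. We instead pass to a Bayesian adversary through the minimax theorem, as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019).

The Bayesian learner runs SCD *in simulation*, answering each query from its own prediction of the next task. This produces a list of tests before any data are collected. By Theorem 1, either the plausible structures roughly agree on the value of every policy, or they disagree on a listed test. In the first case, greedy play is nearly optimal. In the second, running a listed test is informative.

We then bound the total information as in Russo and Van Roy (2016). The quantity being learned consists of a cover of the structure and the comparator policy, which is related to the model aggregation of Liu et al. (2025). The proof is in Appendix C.

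**Corollary 1.** *Let $c,d\ge1$, and suppose that $N(\Theta,\rho)\le(c/\rho)^d$ for all $\rho\le1$. Then, for every $\alpha>0$, the same learner satisfies*

$$
\mathcal R_T=\tilde O\big((cn)^{O(d)}\,(K+1)^{O(1+d/\alpha)}\,T^{2/3+\alpha}\big).
$$

*Proof.* We have $M_T(\Theta)\le(4cn)^d(K+1)^kT^{d/(k+1)}$ for every $k$. Take $k+1=\lceil16d/\alpha\rceil$. ∎

The corollary covers every piecewise Lipschitz family with a bounded number of pieces and parameters, including the hand-coded structures of Tirinzoni et al. (2020). The learner knows neither the parametrization nor the dimension.

## 5 Lower Bound

In view of (1), one might hope to replace $T^{2/3}$ by $\sqrt T$. This is impossible, even for i.i.d. tasks.

**Theorem 4.** *Let $n,A\ge2$ be integers, $K=nA+1$ and $M=2^n$. There is a family of priors, each with at most $M$ atoms, with the following properties for i.i.d. tasks.*

*(i) If $A\le T\le A^{3n-2}$, every learner has*

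$$
\mathcal R_T\ge(2M)^{-10}K^{1/3}T^{2/3}
$$

*under some prior in the family.*

*(ii) If $T\le A^n$, every learner that only plays policies that are optimal for some prior in the family has $\mathcal R_T\ge(2M)^{-10}T$ under one of them.*

**Corollary 2.** *Suppose that $\mathcal R_T\le f(|\Theta|,n)K^aT^\beta$ is achievable for all finite structures and all $K,n,T$, for some function $f$ and constants $a,\beta$. Then $\beta\ge2/3$. If $\beta=2/3$, then $a\ge1/3$.*

*Proof.* Take $T=A^{3n-2}$ and let $A\to\infty$. This gives $a\ge\frac13+(3n-2)(\frac23-\beta)$ for every $n\ge2$. ∎

Part (ii) applies to optimism, posterior sampling and elimination among potentially optimal policies, even when they are given the family. Some deliberately suboptimal play is therefore needed to learn a structure. An upper limit on $T$ of the form $K^{O(n)}$ is unavoidable, because of the second baseline in Section 2.

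In the construction, a proper scoring rule forces every good policy to pull each of $n$ groups of arms at most once. One secret arm per group carries a planted parity. A good policy sees the parity only if it guesses all $n$ secret arms. Pulling an arm twice reveals information about whether it is secret, but has a fixed cost. Hidden parities in mixtures were used by Chen and Moitra (2019) and Kwon et al. (2023). Costly information is also the source of the $T^{2/3}$ rates of Bartók et al. (2014) and Chen et al. (2023). The proof is in Appendix D.

## 6 Discussion

For any structure of polynomial effective size, polynomially many tasks suffice to match, on average, the exact finite-time performance of every algorithm that knows the structure. This holds in whatever order the tasks arrive. For finite structures, the price of not knowing $\Theta$ is a change of rate from $\sqrt T$ to $T^{2/3}$.

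The results are statistical. We give no efficient implementation of SCD, and the learner of Theorem 3 comes from a minimax argument. The powers of $n$ and $M$ are large and not optimized. For adversarial tasks, the best power of $K$ lies between $1/3$ and $2/3$. Finally, we match the optimal finite-time regret without giving a formula for it, so we do not provide the single-task lower bound that Tirinzoni et al. (2020) also ask for.

## A Notation

| Symbol | Meaning |
|---|---|
| $K,n,T$ | Numbers of arms, rounds per task, and tasks |
| $m$ | $\lfloor n/2\rfloor$ |
| $\mathcal Q_h$ | Tests of depth $h$ |
| $b_h$, $D$ | Basis at depth $h$, and length of the longest basis |
| $W_h$, $U_h$ | Envelope of the small residuals at level $h$, and $W_1+\dots+W_h$ |
| $\tau$, $\lvert\tau\rvert$ | A node of a test, and its distance from the root |
| $P_\tau(\theta)$ | Probability of reaching $\tau$ under $\theta$ |
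| $q_\tau$ | Subtree of $q$ rooted at $\tau$ |

## B Proofs of Section 3

### B.1 Proof of Theorem 1

Let $\bar D=4M\log_2(1/\eta)$. We first bound the length of the bases.

**Lemma 2.** *While a prior $G$ with at most $M$ atoms is consistent, $D\le\bar D$.*

*Proof.* Let $\Gamma$ be the Gram matrix of $b_h$ in $L^2(G)$. By the Schur complement formula, appending $q$ multiplies $\det(I+\Gamma/\eta)$ by

$$
1+\min_c\Big\{\|c\|_2^2+\eta^{-1}G\big((q-\langle c,b_h\rangle)^2\big)\Big\}.
$$

If $c$ is not short, the first term in braces exceeds one. If $c$ is short, then (3) fails, and the second term exceeds one by (2). So each append at least doubles the determinant, which starts at $1+1/\eta\ge2$.

Write $|b_h|=xM$. The matrix $\Gamma$ has rank at most $M$ and trace at most $xM$. Hence $2^{xM}\le(1+x/\eta)^M$, that is, $2^x\le1+x/\eta$. If $x\ge4\log_2(1/\eta)\ge8$, then $2^x=2^{x/2}2^{x/2}\ge2x/\eta^2>1+x/\eta$, a contradiction. ∎

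Next, we show that every descent finds a new basis element.

**Lemma 3.** *While some prior $G$ is consistent, SCD does not abort.*

*Proof.* We show that the current test $q$, of depth $h$, always satisfies $|e_q(\theta^\circ)|>U_h(\theta^\circ)$. This holds after step 4. It cannot hold at depth zero, where both sides vanish, so the claim implies the lemma.

Suppose that the inequality holds for $q$ and that neither child is appended. Let $a$ be the root arm of $q$. Then

$$
e_q=\theta_ae_{q_1}+(1-\theta_a)e_{q_0}+r,\tag{4}
$$

where $r$ is the residual at level $h$ formed by the three coefficient vectors.

By (2) and (3), each of $e_q,e_{q_0},e_{q_1}$ has mean square at most $3\eta(1+\sqrt D)^2\le12D\eta$ under $G$. Also, $(\theta_ae_{q_1}+(1-\theta_a)e_{q_0})^2\le e_{q_1}^2+e_{q_0}^2$. The triangle inequality in $L^2(G)$ gives

$$
G(r^2)\le(\sqrt{12}+\sqrt{24})^2D\eta\le70D\eta.
$$

By (2), $\widehat{\mathrm{sq}}(r)\le79D\eta$. So $r$ is small, and $|r(\theta^\circ)|\le W_h(\theta^\circ)$. Evaluating (4) at $\theta^\circ$ now gives

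$$
\max_x|e_{q_x}(\theta^\circ)|>U_h(\theta^\circ)-W_h(\theta^\circ)=U_{h-1}(\theta^\circ).\qquad∎
$$

*Proof of Theorem 1(i).* While the prior is consistent, Lemmas 2 and 3 show that there is no abort and that there are at most $m\bar D$ phases. The bases only grow, so step 1 makes at most $9mK\bar D^2$ distinct queries in total. Each phase examines at most $3m$ tests, with at most $2\bar D$ queries each. There are at most $\bar D^3+9mK\bar D^4$ closing queries.

The total is at most $25m^2K\bar D^4$, which is less than $Q$ for large $C$. So query number $\lceil Q\rceil$ is never made, and SCD stops. ∎

For part (ii), fix consistent priors $G,G'$ with at most $M$ atoms. Let $S$ be the union of their supports, so that $|S|\le2M$. All quantities now refer to the last phase, and we write $U=U_m$.

For $h\le m$ and $q\in\mathcal Q_h$, let $s_q=\langle c,b_h\rangle$ be a certifying approximation, with $s_q=q$ at depth zero. Everywhere on the cube,

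$$
|q-s_q|\le U,\qquad|s_q|\le w(s_q)\le\sqrt D.
$$

**Lemma 4.** $G(U^2)+G'(U^2)\le180\,m^2MD\eta$.

*Proof.* By (2), every small residual has $G(r^2)\le90D\eta$. An atom $\theta$ of mass $p$ therefore satisfies $p\,r(\theta)^2\le90D\eta$, and hence $p\,W_h(\theta)^2\le90D\eta$. Sum over the atoms and use $U^2\le m\sum_hW_h^2$. The same argument applies to $G'$. ∎

The next lemma replaces a sum over exponentially many nodes by a short sum.

**Lemma 5.** *Attach a function $g_\tau$ to each node with $|\tau|=j$ in a test. There are at most $2M$ nodes $\tau_i$, and tests $p_i\in\mathcal Q_j$, such that*

$$
\sum_{|\tau|=j}P_\tau g_\tau=\sum_ip_i\,g_{\tau_i}\quad\text{on }S.
$$

*Proof.* The restrictions of the $g_\tau$ to $S$ span a space of dimension at most $2M$. Among them, choose a basis $(g_{\tau_i})$ of maximal volume. By Cramer's rule, $g_\tau=\sum_i\alpha_{\tau i}g_{\tau_i}$ on $S$ with $|\alpha_{\tau i}|\le1$. Then $p_i=\sum_\tau\alpha_{\tau i}P_\tau$ is a test of depth $j$. ∎

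We use this to improve the approximation error from $U$ to $U^2$.

**Lemma 6.** *For $h\le m$ and $q\in\mathcal Q_h$, there is a combination $\ell_q$ of elements of $\Psi_h$, of weight at most $6mMD$, such that*

$$
|q-s_q-\ell_q|\le4mMU^2\quad\text{on }S.
$$

*Proof.* For an internal node $\tau$ with arm $a$, let

$$
r_\tau=\theta_as_{q_{\tau1}}+(1-\theta_a)s_{q_{\tau0}}-s_{q_\tau}.
$$

This is a residual at level $h-|\tau|$. Since $q_\tau=\theta_aq_{\tau1}+(1-\theta_a)q_{\tau0}$, we have $|r_\tau|\le2U$.

The sum $\sum_{|\tau|=j}P_\tau s_{q_\tau}$ equals $s_q$ for $j=0$ and $q$ for $j=h$. Telescoping and applying Lemma 5 gives, on $S$,

$$
q-s_q=\sum_{j<h}\sum_{|\tau|=j}P_\tau r_\tau=\sum_{j<h}\sum_ip_{ji}\,r_{ji}.
$$

Here $p_{ji}\in\mathcal Q_j$, each $r_{ji}$ is one of the $r_\tau$ with $|\tau|=j$, and there are at most $2mM$ terms. Set $\ell_q=\sum_{j,i}s_{p_{ji}}r_{ji}$. Each term has weight at most $\sqrt D\cdot3\sqrt D$ and differs from $p_{ji}r_{ji}$ by at most $U\cdot2U$. ∎

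*Proof of Theorem 1(ii).* Let $f\in\mathcal Q_n$. Write $f=\sum_{|\tau|=m}P_\tau f_\tau$ and apply Lemma 5, then do the same to each selected subtree. On $S$, this expresses $f$ as a sum of at most $4M^2$ products $q^1q^2q^3$ with $q^i\in\mathcal Q_{h_i}$.

Fix one product. Write $s_i=s_{q^i}$, $\ell_i=\ell_{q^i}$ and $e_i=q^i-s_i$. Expanding,

$$
q^1q^2q^3=s_1s_2s_3+e_1s_2s_3+s_1e_2s_3+s_1s_2e_3+\big(e_1e_2q^3+e_1s_2e_3+s_1e_2e_3\big).
$$

The term in parentheses is at most $3DU^2$ in absolute value. Define

$$
F=s_1s_2s_3+\ell_1s_2s_3+s_1\ell_2s_3+s_1s_2\ell_3.
$$

By Lemma 6, on $S$ we have

$$
|q^1q^2q^3-F|\le3DU^2+12mMDU^2\le15mMDU^2.
$$

Moreover, $F$ is a combination of closing queries of weight at most $19mMD^2$. The two priors differ by at most $2\eta$ on each query. With Lemma 4,

$$
|G(q^1q^2q^3)-G'(q^1q^2q^3)|\le38\,mMD^2\eta+2700\,m^3M^2D^2\eta.
$$

Summing over the $4M^2$ products and using $D\le\bar D$ completes the proof. ∎

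### B.2 Proof of Lemma 1

Fix a center $c$ and let $\|\delta\|_\infty\le\rho:=\rho_k$. For $q\in\mathcal Q_h$, let $q^{(i)}$ be the part of $q(c+\delta)$ that is homogeneous of degree $i$ in $\delta$. The recursion at the root gives

$$
q^{(i)}=c_aq_1^{(i)}+(1-c_a)q_0^{(i)}+\delta_a\big(q_1^{(i-1)}-q_0^{(i-1)}\big).
$$

By induction on $h$, $|q^{(i)}|\le\binom hi(2\rho)^i$. We have $2n\rho\le1$ and $(2n\rho)^{k+1}=1/T$. So the terms of degree above $k$ add up to at most $\sum_{i>k}(2n\rho)^i/i!\le2/T$.

Partition $\Theta'$ into at most $N$ measurable cells, each inside one ball. Let $\mathcal P$ consist of the functions that are polynomials of degree at most $k$ on each cell. Its dimension is at most $N(K+1)^k$, which proves (i).

For (ii), take a basis of $\mathcal P$ that includes the constant function. Under $G$, the other basis functions form a bounded random vector of dimension at most $M-1$. Its mean lies in the convex hull of its range. By Carathéodory's theorem, some prior $G^\circ$ on $\Theta'$ with at most $M$ atoms agrees with $G$ on $\mathcal P$. By (i), $\|G-G^\circ\|\le4/T$. ∎

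### B.3 Proof of Theorem 2

We may assume $T\ge64K$, since otherwise the bound is trivial. Then $8/T\le\eta\le1/4$. Let $G$ be the task prior, let $M=M_T(\Theta)$, and take $G^\circ$ from Lemma 1.

At most $T$ queries are answered. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ every answer is within $\eta/2$ of its mean. On this event, $G^\circ$ is consistent, and Theorem 1 has two consequences.

First, exploration takes $\tilde O(n^2KM^4/\eta^2)$ tasks, each costing at most $n$. Second, the selected prior $\hat G$ has at most $M$ atoms, so $\|\hat G-G\|\le\Lambda\eta+4/T$. An optimal policy for $\hat G$ loses at most $2n\|\hat G-G\|$ per task. Adding the failure event,

$$
\mathcal R_T\le\tilde O(n^3KM^4/\eta^2)+2nT(\Lambda\eta+4/T)+n.
$$

Substituting $\eta=(K/T)^{1/3}$ gives the claim. ∎

## C Proofs of Section 4

We prove Theorem 3. We may assume $T\ge\max(K^2,16)$. Set

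$$
Q_1=\lceil Cn^2K\log_2^4T\rceil,\qquad\Lambda_1=Cn^3\log_2^2T\ge2.
$$

For $\eta\in[1/T,1/4]$, the quantities in Theorem 1 are at most $Q_1M^4$ and $\Lambda_1M^6$. If $Q_1M_T(\Theta)^4>T$, the claimed bound follows from $\mathcal R_T\le nT$. We ignore such structures.

**Step 1: A finite set of labels.** Consider the grid of points of $[0,1]^K$ whose coordinates are multiples of $1/(4nT)$. For $k\ge0$ and a nonempty set $\mathcal C$ of grid points, let $\Theta_{k,\mathcal C}$ be the set of models within distance $\rho_k$ of $\mathcal C$. Let $M=|\mathcal C|(K+1)^k$. By rounding the centers of a cover, every $\Theta$ lies in some $\Theta_{k,\mathcal C}$ with $M\le M_T(\Theta)$.

Fix a maximal set $\Pi_{k,\mathcal C}$ of deterministic policies whose functions $V^\pi/n$ are pairwise more than $5/T$ apart in sup norm on $\Theta_{k,\mathcal C}$. Their approximations in $\mathcal P$ have norm at most $3$ and are more than $1/T$ apart. A volume argument gives $|\Pi_{k,\mathcal C}|\le(6T+1)^M$. Restricting the comparator to this set changes the regret by at most $5n$.

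A *label* is a triple $z=(k,\mathcal C,\pi_z)$ with $\pi_z\in\Pi_{k,\mathcal C}$ and $Q_1M_z^4\le T$, where $M_z=|\mathcal C|(K+1)^k$. At most $M(4nT+1)^{KM}(6T+1)^M$ labels have $M_z=M$, and $M_z\le T$ always. So the entropy of any random label $Z$ satisfies

$$
\mathrm{Ent}(Z)=\tilde O(K\,\mathbb E M_Z).\tag{5}
$$

**Step 2: Reduction to a Bayesian adversary.** A pure strategy of the adversary is a label $z$ together with a deterministic rule that maps histories to models in $\Theta_{k,\mathcal C}$. Its payoff is

$$
\mathbb E\sum_t\big(V^{\pi_z}(\theta_t)-V^{\pi_t}(\theta_t)\big)-B\,M_z^{16},
$$

where $B=\tilde O(n^5K^{2/3}T^{2/3})$ is determined in Step 6. It suffices to find a randomized learner against which all payoffs are nonpositive, since randomized environments are mixtures of deterministic rules.

The learner has finitely many deterministic strategies. By the minimax theorem for finite games and compactness of the learner's simplex, it is enough to achieve a nonpositive expected payoff against each known, finitely supported distribution over the adversary's strategies. Fix such a distribution. Let $Z$ be the random label and $\mu=\mathbb EM_Z^{16}$.

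**Step 3: The Bayesian learner.** Condition on the history before task $t$. Let $\bar G$ be the law of $\theta_t$, and let $G_z$ be its law given also $Z=z$. Thus $\bar G$ is the posterior average of the $G_z$.

For each $j=2,\dots,\lfloor\log_2T\rfloor$, simulate SCD with tolerance $2^{-j}$, answering each query $f$ by $\bar G(f)$. Let $f_{j,i}$ be the $i$-th query of run $j$. Set $\gamma=(K^2/T)^{1/3}\le1$.

- With probability $1-\gamma$, the learner plays a policy that maximizes $\bar G(V^\pi)$.
- With probability $\gamma$, it draws $j$ uniformly and $i\in\{1,\dots,T\}$ with probability proportional to $1/i$. It then runs $f_{j,i}$, or any policy if that query does not exist.

Let $\delta_z$ be the largest value of $|G_z(f_{j,i})-\bar G(f_{j,i})|$ over all $j$ and all existing queries with $i\le Q_1M_z^4$.

**Step 4: The regret is controlled by $\delta$.** The greedy policy is at least as good as any $\pi_z$ under $\bar G$. So the conditional regret in task $t$ is at most

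$$
\gamma n+\mathbb E\big[G_Z(V^{\pi_Z})-\bar G(V^{\pi_Z})\big]\le\gamma n+n\,\mathbb E\|G_Z-G_{Z'}\|,
$$

where $Z,Z'$ are independent draws from the posterior. We claim that

$$
\|G_z-G_{z'}\|\le3\Lambda_1\big(M_z^6+M_{z'}^6\big)\,x,\qquad x:=\delta_z+\delta_{z'}+4/T.\tag{6}
$$

If $x>1/4$, this holds because the left side is at most $2$. Otherwise, pick a run $j$ with $x\le2^{-j}<2x$. By Lemma 1, there are priors $G_z^\circ$ and $G_{z'}^\circ$, with at most $M_z$ and $M_{z'}$ atoms, within $4/T$ of $G_z$ and $G_{z'}$.

The prior $G_z^\circ$ is consistent with the first $Q_1M_z^4$ answers of run $j$. By Theorem 1(i), the run stops before that point, so $G_z^\circ$ is consistent with the whole run. The same is true of $G_{z'}^\circ$. Theorem 1(ii) gives

$$
\|G_z-G_{z'}\|\le2x\,\Lambda_1\max(M_z,M_{z'})^6+8/T,
$$

which implies (6).

Now average over the history as well, and let $u_t=\mathbb E[\delta_Z^2/M_Z^4]$. Both $Z$ and $Z'$ have the prior law, so Hölder's inequality gives $\mathbb E[(M_Z^6+M_{Z'}^6)^2M_Z^4]\le4\mu$. By (6), symmetry and the Cauchy–Schwarz inequality, the expected regret in task $t$ is at most

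$$
\gamma n+3n\Lambda_1\big(4\sqrt{\mu u_t}+8\mu/T\big).\tag{7}
$$

**Step 5: The information is controlled by $\delta$.** Given the history, $\pi_t$ is independent of $(Z,\theta_t)$. So the information gained about $Z$ in task $t$ is the average, over $Z$ and $\pi_t$, of the KL divergence between the reward laws of $\pi_t$ under $G_Z$ and under $\bar G$.

If $\pi_t$ runs a test $f$, Pinsker's inequality bounds this divergence below by $\frac12(G_Z(f)-\bar G(f))^2$. A test attaining $\delta_z$ is run with probability at least $\gamma/(\iota Q_1M_z^4)$, where $\iota=(1+\log T)\log_2T$. The expected information gained in task $t$ is therefore at least $\gamma u_t/(2\iota Q_1)$. By the chain rule and (5),

$$
\sum_tu_t\le\frac{2\iota Q_1\,\mathrm{Ent}(Z)}{\gamma}=\tilde O\Big(\frac{n^2K^2\mu}{\gamma}\Big).
$$

**Step 6: Conclusion.** Sum (7) over $t$ and use $\sum_t\sqrt{u_t}\le\sqrt{T\sum_tu_t}$. The Bayesian regret is at most

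$$
\gamma nT+\mu\cdot\tilde O\big(n^5K\sqrt{T/\gamma}\big)=\mu\cdot\tilde O\big(n^5K^{2/3}T^{2/3}\big).
$$

The last factor does not depend on the adversary's distribution. Taking it as $B$ makes the expected payoff nonpositive. ∎

## D Proof of the Lower Bound

**Step 1: The base prior.** There are $n$ groups of $A$ arms, and one extra arm. Each arm has a *forecast* $p$. In group $l$ the forecast is $p_l=1/(1+2^{l-1})$, and for the extra arm it is $1$. Distinct forecasts differ by at least $2^{-n-1}$. Set

$$
g=\frac{8^{-n}}4,\qquad\kappa=\frac{g}{4n^2},\qquad\Delta=\frac{\kappa g}8=\frac{64^{-n}}{512\,n^2},\qquad\varepsilon_0=\frac\Delta n.
$$

The prior $G_0$ is uniform on two models, indexed by $z\in\{0,1\}$. In model $z$, an arm with forecast $p$ has mean

$$
z/2+\kappa\big(1-(p-z)^2\big).
$$

For $u\in\{1,\dots,A\}^n$, let $\pi_u$ pull arm $u_l$ of group $l$ in round $l$ until the first success, and the extra arm afterwards. We call these policies *compliant*. They all have the same value under $G_0$. We claim that every other deterministic policy loses at least $4\Delta$ under $G_0$.

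To see this, write $G_0(V^\pi)=n/4+\kappa\,\mathbb E[Y]$, where $Y\in[0,n]$ is the sum of $1-(p-z)^2$ over the pulled arms. Replace the rewards by i.i.d. Bernoulli$(z/2)$ variables. This changes the joint law of $z$ and the rewards by at most $n\kappa$ in total variation, so it changes $\mathbb E[Y]$ by at most $n^2\kappa$.

Under the new law, the posterior mean of $z$ is $p_l$ after $l-1$ failures, and $1$ after any success. So $\mathbb E[Y]$ is a policy-independent constant minus the expected sum of squared differences between the forecasts and the posterior means. This sum vanishes for compliant policies. Every reward history of length less than $n$ has probability at least $2^{-n}$, so the expected sum is at least $2^{-n}4^{-n-1}=g$ for any other policy. The loss is therefore at least $\kappa(g-2n^2\kappa)=4\Delta$.

**Step 2: The family.** Let $H_\emptyset$ be the point mass at the model whose means all equal $1/2$. For $v\in\{1,\dots,A\}^n$, define $H_v$ as follows. Draw $y\in\{0,1\}^n$ uniformly among vectors with odd sum. The *secret* arm $v_l$ of group $l$ has mean $y_l$, and all other arms have mean $1/2$.

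The family consists of the priors

$$
G_\emptyset=(1-\varepsilon)G_0+\varepsilon H_\emptyset,\qquad G_v=(1-\varepsilon)G_0+\varepsilon H_v,\qquad0<\varepsilon\le\varepsilon_0.
$$

Each has at most $2+2^{n-1}\le M$ atoms. Under each of them, a non-compliant policy loses at least $4\Delta(1-\varepsilon)-\varepsilon n\ge\Delta$ against any compliant one.

Any proper subset of the $y_l$ consists of independent fair bits. So for $u\ne v$, the policy $\pi_u$ has the same reward law under $H_v$ as under $H_\emptyset$. The policy $\pi_v$ differs only in that, after $n-1$ failures, its last pull succeeds surely. Hence $H_v(V^{\pi_v})=n/2+2^{-n}$. It follows that, under $G_v$, every deterministic policy other than $\pi_v$ loses at least $\varepsilon2^{-n}$.

**Step 3: Information.** Under any prior in the family and any deterministic policy, every reward sequence has probability at least $4^{-n-1}$, because of the model $z=1$. Bounding KL by $\chi^2$, the one-task divergence from $G_\emptyset$ to $G_v$ is at most $2\cdot4^{n+1}\varepsilon^2$.

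This divergence is zero for $\pi_u$ with $u\neq v$. It is also zero for a policy whose tree contains no secret arm. A tree has fewer than $2^n$ internal nodes, so for uniform $v$ it contains a secret arm with probability at most $2^n/A$.

Let $X$ be the expected number of tasks in which the learner plays a non-compliant policy under $G_\emptyset$. Let $\mathbb P_\emptyset$ and $\mathbb P_v$ be the laws of the whole interaction. By the chain rule,

$$
\frac1{A^n}\sum_v\mathrm{KL}(\mathbb P_\emptyset\,\|\,\mathbb P_v)\le8\cdot4^n\varepsilon^2\Big(\frac{2^nX}A+\frac T{A^n}\Big).\tag{8}
$$

Suppose that the right side is at most $1/32$. By the inequalities of Pinsker and Jensen, the average total variation distance is then at most $1/8$. Averaged over $v$, the expected number of plays of $\pi_v$ under $\mathbb P_v$ is at most $T/A^n+T/8\le T/2$. So, for some $v$,

$$
\mathcal R_T\ge2^{-n-1}\varepsilon T\quad\text{under }G_v.\tag{9}
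$$

**Step 4: Conclusion.** For (i), take $\varepsilon=\varepsilon_0(A/T)^{1/3}$. If $X\ge A^{1/3}T^{2/3}$, the regret under $G_\emptyset$ is at least $\Delta A^{1/3}T^{2/3}$. Otherwise, since $T\le A^{3n-2}$, the right side of (8) is at most $16\cdot8^n\varepsilon_0^2\le1/32$, and (9) applies. In both cases, some prior in the family gives

$$
\mathcal R_T\ge2^{-7n-10}n^{-3}A^{1/3}T^{2/3}\ge(2M)^{-10}K^{1/3}T^{2/3}.
$$

The last step uses $K\le2nA$ and $n^3(2n)^{1/3}\le8^n$.

For (ii), all optimal policies in the family are compliant, so $X=0$. Take $\varepsilon=\varepsilon_0$. For $T\le A^n$, the right side of (8) is again at most $1/32$, and (9) gives $\mathcal R_T\ge(2M)^{-10}T$. ∎
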